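# Minimum mean cycle-canceling for linear programs: a smaller condition measure and a subexponential bound for Gaussian-perturbed matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum mean cycle-canceling algorithm is known to solve an $m\times n$ linear program in $O(n\Delta\log\Delta)$ phases of at most $n$ iterations, where $\Delta$ is set by the most unbalanced circuit of the coefficient matrix. We prove a bound of $O(n\Delta^*\log\Delta)$ phases for the same algorithm, where $\Delta^*\le\Delta$ also depends only on the matrix and is large only if unbalanced circuits form large clusters. Suppose that a matrix with $m\ge3$ rows and columns of norm at most one is perturbed by independent Gaussian noise of standard deviation $\sigma\le1$. The expected number of iterations is then at most $\sigma^{-2}n^{O(\sqrt m)}$, even if the costs, right-hand side, bounds, and initial solution are chosen after the noise is known. For a standard Gaussian $m\times3m$ matrix, with probability tending to one, $\Delta$ is exponential in $m$, whereas the worst-case number of iterations lies between $2^{m^{1/3}/\ln m}$ and $e^{O(\sqrt{m\log m})}$.

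**Keywords:** Linear program, cycle cancellation, circuit imbalance, complexity analysis, smoothed analysis

## Introduction

In this paper, we sharpen the analysis of the *minimum mean cycle-canceling algorithm* (MMCC) of Goldberg and Tarjan (1989) on linear programs. Gauthier and Desrosiers (2021) prove that it needs $O(n\Delta\log\Delta)$ phases, and state that the logarithm can be removed. Ekbatani et al. (2022) prove an iteration bound of the same order. Both analyses assume that every phase may end with the most unbalanced circuit of the matrix. One bad circuit therefore spoils the bound, and a Gaussian matrix already has exponentially bad ones.

Our starting point is to examine two consecutive phases together. If both make little progress, the cycles that terminate them are unbalanced, and both are concentrated where a single vector of the row space nearly vanishes. This relation involves only the matrix, so a slow run must stay inside one component of a fixed graph. We obtain three results.

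- For every linear program, the factor $\Delta$ in front of the logarithm can be replaced by a measure $\Delta^*\le\Delta$ (Theorem 1).
- If the matrix alone receives Gaussian noise of standard deviation $\sigma$, then $\Delta^*\le\sigma^{-2}n^{O(\sqrt m)}$ with high probability. Here $m\ge3$, $\sigma\le1$, and the unperturbed columns have norm at most one (Theorem 2).
- For standard Gaussian $m\times3m$ matrices, with probability tending to one, $\Delta$ is exponential and no polynomial bound holds for all choices of the remaining data (Theorem 3).

Section 1 recalls the algorithm. Section 2 defines and illustrates the new measure. The complexity analysis occupies Section 3. Section 4 compares our results with earlier work, and Section 5 concludes.

## 1 Algorithm

Let $\mathbf A\in\mathbb R^{m\times n}$ have rank $m<n$ and columns $\mathbf a_j$. We are given a feasible solution $\mathbf x^0$ to

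$$\min\ \mathbf c^\intercal\mathbf x\quad\text{s.t.}\quad\mathbf{Ax}=\mathbf b,\quad\mathbf 0\le\mathbf x\le\mathbf u.\tag{1}$$

Unmarked norms are Euclidean for vectors and spectral for matrices. We write $\mathbf A_S$ for the columns indexed by $S$, and $s_{\min}$ for the smallest singular value.

### 1.1 Residual problem

Variable $x_j$ has a forward variable $y_j$, with column $\mathbf k_j=\mathbf a_j$ and cost $d_j=c_j$. It also has a backward variable $y_{j+n}$, with column $\mathbf k_{j+n}=-\mathbf a_j$ and cost $d_{j+n}=-c_j$. At a feasible $\mathbf x^k$, the former is *residual* if $x_j^k<u_j$ and the latter if $x_j^k>0$. Let $J^k$ index the residual variables. A *cycle* is an extreme ray of the cone $\sum_{j\in J^k}\mathbf k_jy_j=\mathbf 0$, $\mathbf y\ge\mathbf 0$, scaled so that $\sum_jy_j=1$.

A *circuit* is a nonzero vector $\mathbf g\in\ker\mathbf A$ of minimal support, scaled so that $\|\mathbf g\|_1=1$. When counting circuits, we identify $\mathbf g$ with $-\mathbf g$. A cycle of negative cost never uses both $y_j$ and $y_{j+n}$, and $g_j=y_j-y_{j+n}$ defines a circuit.

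Let $\kappa$ be the largest ratio $|g_i/g_j|$ between nonzero entries of a circuit, and let $\Delta=\lceil(m+1)\kappa\rceil$. This is the parameter of Gauthier and Desrosiers (2021), taken over all $\mathbf b$ and $\mathbf u$. Every nonzero entry of a circuit has absolute value at least $1/\Delta$.

### 1.2 Pricing problem and solution process

At iteration $k$, MMCC solves

$$\mu^k=\min\Big\{\sum_{j\in J^k}d_jy_j\ :\ \sum_{j\in J^k}\mathbf k_jy_j=\mathbf 0,\ \sum_{j\in J^k}y_j=1,\ \mathbf y\ge\mathbf 0\Big\}.\tag{2}$$

If there is no negative cycle, $\mathbf x^k$ is optimal. Otherwise, MMCC takes an optimal cycle $\mathbf y^k$, with support $W^k$ and circuit $\mathbf g^k$, and moves along $\mathbf g^k$ as far as the bounds permit.

We put $\varepsilon^k=-\mu^k>0$. Let $\boldsymbol\pi^k$ be an optimal dual vector for the homogeneous constraints of (2), with reduced costs $\bar d_j^k=d_j-(\boldsymbol\pi^k)^\intercal\mathbf k_j$.

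**Proposition 1** (Gauthier and Desrosiers, 2021, Propositions 1 and 2) *The cost of a cycle equals its reduced cost for every dual vector. Moreover, $\bar d_j^k\ge-\varepsilon^k$ on $J^k$, with equality on $W^k$, and $\varepsilon^k$ is non-increasing in $k$.*

We denote by $T(\mathbf A)$ the largest number of iterations over all $\mathbf b,\mathbf c,\mathbf u,\mathbf x^0$ and all ways of breaking ties.

## 2 Condition measure and illustration

**Definition 1** *Let $D$ be a positive integer. The vertices of the graph $\Gamma_D$ are the circuits having a nonzero entry of absolute value less than $1/D$. Two vertices $\mathbf g,\mathbf g'$ are **adjacent** if some nonzero $\mathbf p$ in the row space of $\mathbf A$ satisfies*

$$\sum_j|g_jp_j|\le\frac4D\|\mathbf p\|_\infty\qquad\text{and}\qquad\sum_j|g'_jp_j|\le\frac4D\|\mathbf p\|_\infty.\tag{3}$$

*Let $N_D$ be the number of vertices in a largest connected component, with $N_D=0$ if there is no vertex. Set*

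$$\Delta^*=\min_{D}\ D\,(N_D+1).$$

The graph $\Gamma_\Delta$ has no vertex, hence $\Delta^*\le\Delta$. As an illustration, take $0<t\le1/20$ and

$$\mathbf A=\begin{pmatrix}1&1&0&t\\0&t&1&1\end{pmatrix}.$$

Two circuits are proportional to $(1,-1,t,0)$ and $(1-t^2,-1,0,t)$, and both have $|g_1|\ge1/3$. By symmetry, the other two have $|g_3|\ge1/3$. All four are vertices of $\Gamma_{20}$, and $\Delta\ge3/t$.

An edge between the two pairs would require $|p_1|,|p_3|\le0.6\|\mathbf p\|_\infty$. This is impossible because $\|\mathbf p\|_\infty\le(1+t)\max\{|p_1|,|p_3|\}$. Thus $N_{20}\le2$ and $\Delta^*\le60$, however small $t$ is.

## 3 Complexity analysis

### 3.1 Optimality parameter

**Definition 2** *Phase $0$ begins at iteration $0$. If a **phase** begins at iteration $k$, the next one begins at the first iteration $\ell>k$ for which $W^\ell$ contains an index $j$ with $\bar d_j^k\ge0$.*

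Such a cycle is of Type 2 in the terminology of Gauthier and Desrosiers (2021). For convenience, we count it as the first cycle of the new phase. From now on, a superscript $h$ refers to the first iteration of phase $h$. Each statement below assumes that the phases it mentions exist.

The first proposition is the usual phase argument, in the form that we need.

**Proposition 2**

*(a) A phase has at most $n$ iterations.*

*(b) If $j\in J^{h+1}$ and $\bar d_j^h<0$, then $j\in J^h$. Hence $\bar d_j^h\ge-\varepsilon^h$ on $J^{h+1}$.*

*(c) The set $\Lambda=\{j\in W^{h+1}:\bar d_j^h\ge0\}$ satisfies $0<\sum_{j\in\Lambda}y_j^{h+1}\le1-\varepsilon^{h+1}/\varepsilon^h$.*

**Proof.** The cycles of phase $h$ use only variables with $\bar d_j^h<0$, of which there are at most $n$. Each cancellation removes one of them from the residual problem. The variables that it adds are reverse variables, with $\bar d_j^h>0$. This proves (a) and (b).

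By Proposition 1,

$$\sum_{j\in W^{h+1}}y_j^{h+1}\,(\bar d_j^h+\varepsilon^h)=\varepsilon^h-\varepsilon^{h+1}.\tag{4}$$

All terms are non-negative by (b), and the term of $j\in\Lambda$ is at least $y_j^{h+1}\varepsilon^h$. Since $\Lambda\ne\emptyset$, (c) follows. □

In particular, $\varepsilon^h=|\mathbf c^\intercal\mathbf g^h|$ strictly decreases, so the circuits $\mathbf g^h$ are distinct. We now link two consecutive phases.

**Proposition 3**

*(a) If $\varepsilon^{h-1}\le(1+1/D)\,\varepsilon^h$, then $\mathbf g^h$ is a vertex of $\Gamma_D$.*

*(b) If $\varepsilon^{h-1}\le(1+1/D)\,\varepsilon^{h+1}$, then $\mathbf g^h$ and $\mathbf g^{h+1}$ are adjacent in $\Gamma_D$.*

**Proof.** (a) By Proposition 2(c), $\mathbf y^h$ has a positive entry that is at most $1/(D+1)$.

(b) Both circuits are vertices by (a). Put $\lambda=\varepsilon^{h-1}-\varepsilon^{h+1}$, so that $\lambda\le\varepsilon^h/D$. Define

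$$\mathbf p=\mathbf A^\intercal(\boldsymbol\pi^h-\boldsymbol\pi^{h-1}),\qquad q_j=\bar d_j^{h-1}-\bar d_j^h,\qquad q_j^-=\max\{0,-q_j\}.$$

Then $q_j=-q_{j+n}=p_j$ for $j\le n$. A negative cycle $\mathbf y$ with circuit $\mathbf g$ satisfies $\sum_jy_jq_j=0$, and therefore

$$\sum_j|g_jp_j|=2\sum_jy_jq_j^-.\tag{5}$$

Consider first $W^h$. There, $q_j=\bar d_j^{h-1}+\varepsilon^h$. This is at least $-\lambda$ by Proposition 2(b), and at least $\varepsilon^h$ for some $j$ by Definition 2. Hence $\|\mathbf p\|_\infty\ge\varepsilon^h>0$ and $\lambda\le\|\mathbf p\|_\infty/D$. For $\mathbf g^h$, the sum (5) is at most $2\lambda\le2\|\mathbf p\|_\infty/D$.

Consider next $W^{h+1}$, with $\Lambda$ as in Proposition 2(c). If $j\in W^{h+1}\setminus\Lambda$, two applications of Proposition 2(b) give $j\in J^h$ and then $\bar d_j^{h-1}\ge-\varepsilon^{h-1}$. Thus

$$q_j^-\le(\varepsilon^{h-1}-\varepsilon^h)+(\bar d_j^h+\varepsilon^h),$$

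where both terms are non-negative. By (4), these indices contribute at most $\lambda$ to $\sum_jy_j^{h+1}q_j^-$. The indices of $\Lambda$ have total weight at most $\lambda/\varepsilon^h\le1/D$, so they contribute at most $\|\mathbf p\|_\infty/D$. For $\mathbf g^{h+1}$, the sum (5) is therefore at most $4\|\mathbf p\|_\infty/D$. □

**Proposition 4** *For every phase $h$, we have $\varepsilon^{h+\Delta^*}<\varepsilon^h/2$.*

**Proof.** Let $D$ attain the minimum in Definition 1, and let $N=N_D$. Suppose that $\varepsilon^h\le(1+1/D)\,\varepsilon^{h+N+1}$. By Proposition 3, $\mathbf g^{h+1},\dots,\mathbf g^{h+N+1}$ is then a path of $N+1$ distinct vertices in $\Gamma_D$, which is impossible. Thus $N+1$ phases divide $\varepsilon$ by more than $1+1/D$. Repeat this $D$ times and use $(1+1/D)^D\ge2$. □

### 3.2 Number of phases

The next proposition is the variable-fixing argument of Goldberg and Tarjan (1989), adapted to linear programs by Gauthier and Desrosiers (2021). We include its short proof.

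**Proposition 5** *If $\varepsilon^h>2\Delta\,\varepsilon^{h'}$, then some variable $x_f$ with $g_f^h\ne0$ remains constant from the beginning of phase $h'$ onward.*

**Proof.** Since $\sum_jy_j^h\bar d_j^{h'}=-\varepsilon^h$, some $f\le n$ with $g_f^h\ne0$ has $|\bar d_f^{h'}|\ge\varepsilon^h$. Suppose that a later solution $\mathbf x$ has $x_f\ne x_f^{h'}$.

Every kernel vector is a non-negative combination of circuits whose nonzero entries agree with it in sign (Rockafellar, 1969). Applied to $\mathbf x-\mathbf x^{h'}$, this gives a circuit $\mathbf g$ with $g_f\ne0$ such that $\mathbf g$ is a feasible direction at $\mathbf x^{h'}$ and $-\mathbf g$ is one at $\mathbf x$.

The residual variables used by $\mathbf g$ have reduced costs at least $-\varepsilon^{h'}$. The one associated with $x_f$ must thus have reduced cost at least $\varepsilon^h$. Hence $\mathbf c^\intercal\mathbf g\ge\varepsilon^h/\Delta-\varepsilon^{h'}>\varepsilon^{h'}$. But then $-\mathbf g$ has mean cost below $-\varepsilon^{h'}$ at $\mathbf x$, contradicting Proposition 1. □

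**Theorem 1** *From any feasible solution, MMCC solves (1) in at most $n\Delta^*(\lceil\log_2\Delta\rceil+1)$ phases. Hence $T(\mathbf A)=O(n^2\Delta^*\log\Delta)$.*

**Proof.** Let $L=\Delta^*(\lceil\log_2\Delta\rceil+1)$. By Propositions 4 and 5, some variable that changes in phase $iL$ is constant from phase $(i+1)L$ onward. These variables are distinct for different $i$. If phase $nL$ existed, no variable could change during it, which is absurd. □

### 3.3 Perturbed matrices

Throughout this section, $3\le m<n$ and

$$\mathbf A=\bar{\mathbf A}+\sigma\mathbf G,\qquad0<\sigma\le1,\tag{6}$$

where the columns of $\bar{\mathbf A}$ have norm at most one and $\mathbf G$ has independent standard Gaussian entries. Define

$$r=\Big\lceil\sqrt{\min\{m,\ n/\log_2n\}}\Big\rceil,\qquad\eta=\sigma n^{-2r-7}.$$

Then $r\le m-1$. The number of column sets of any given size at most $m$ is bounded by $\min\{n^m,2^n\}\le n^{r^2}$.

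We first show that adjacent circuits have almost the same support. We then show that nearly singular column sets cannot form a large connected family. The following estimate is standard.

**Proposition 6** *Let $\mathbf B$ be a $p\times q$ matrix, $p\ge q$, with independent Gaussian entries of variance $\sigma^2$ and arbitrary means. Then $\Pr[s_{\min}(\mathbf B)<t/\sqrt q\,]\le q\,(t/\sigma)^{p-q+1}$ for all $t>0$.*

**Proof.** Suppose that $\|\mathbf{Bv}\|<t/\sqrt q$ for a unit vector $\mathbf v$. The column at a largest coordinate of $\mathbf v$ is then within distance $t$ of the span of the others. Given the others, a column has $p-q+1$ independent coordinates orthogonal to this span. Each lies in $[-t,t]$ with probability at most $t/\sigma$. □

**Definition 3** *A matrix with $m'$ rows and $n$ columns is **spread** if its norm is at most $n^2$, any $m'$ of its columns are independent, and each of its circuits has fewer than $r$ nonzero entries of absolute value at most $2\eta$.*

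**Proposition 7** *The matrix formed by the first $m-1$ rows of $\mathbf A$ is spread with probability at least $1-2n^{-r^2}$. With probability at least $1-4n^{-r^2}$, all of the following hold:*

*(a) $\mathbf A$ is spread;*

*(b) each row-space vector $\mathbf p$ with $\|\mathbf p\|_\infty=1$ has fewer than $m+r$ entries of absolute value at most $\eta$;*

*(c) $\Delta\le n^{2r^2+7}/\sigma$.*

**Proof.** The independence of columns holds almost surely. We have $\Pr[\|\mathbf G\|>2\sqrt n+t]\le e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $t=n^2/2$ shows that $\|\mathbf A\|\le n^2$, except with probability $n^{-r^2}$. We use this norm bound below.

Put $\zeta=\sigma n^{-2r-2}=n^5\eta$. Apply Proposition 6 with $t=\sigma n^{-2r-1}$ to the submatrices consisting of $m+1-r$ columns. All of them have $s_{\min}\ge\zeta$, except with probability $n^{r^2+1}n^{-2r^2-r}\le n^{-r^2}$.

Let $\mathbf g'$ result from a circuit $\mathbf g$ by erasing its $r$ smallest nonzero entries in absolute value, and let $\gamma$ be the largest absolute value erased. Since $\|\mathbf g'\|\ge1/n$,

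$$\zeta/n\le\|\mathbf{Ag}'\|=\|\mathbf A(\mathbf g-\mathbf g')\|\le n^2\sqrt r\,\gamma.\tag{7}$$

Hence $\gamma>2\eta$, which gives (a). The same argument with $m-1$ rows and $m-r$ columns proves the first assertion.

For (b), we may assume $n\ge m+r$. There are at most $n^{r^2+r-1}$ sets $S$ of $m+r-1$ columns. Proposition 6, applied to the transposes, gives $s_{\min}(\mathbf A_S^\intercal)\ge\zeta$ for all of them, except with probability $n^{-r^2}$. If $\mathbf p=\mathbf A^\intercal\boldsymbol\pi$ and $\|\mathbf p\|_\infty=1$, then $\|\boldsymbol\pi\|\ge n^{-2}$. Thus $\|\mathbf p_S\|\ge\zeta/n^2>\eta\sqrt n$ for every such $S$, and (b) follows.

For (c), Proposition 6 shows that any $m$ columns have $s_{\min}\ge\sigma n^{-2r^2-2}$, except with probability $n^{-r^2}$. Erasing one entry as in (7) shows that all nonzero circuit entries are at least $\sigma n^{-2r^2-5}$ in absolute value. □

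Call two sets $S,S'$ of $m$ columns *close* if $|S\setminus S'|\le3r$. Each set is close to at most $n^{6r}$ sets. Let $\mathbf A_0$ consist of the first $m-1$ rows of $\mathbf A$, and let $\mathbf a^\intercal$ be the last row. Almost surely, each set $S$ of $m$ columns is the support of a circuit $\mathbf f_S$ of $\mathbf A_0$, unique up to sign.

**Proposition 8** *Let $\delta=\sigma\eta\,n^{-11r}$. With probability at most $3n^{-r^2}$, there is a family of more than $n^{3r}$ sets of $m$ columns, connected under closeness, whose members all satisfy $|\mathbf a^\intercal\mathbf f_S|\le\delta$.*

**Proof.** By Proposition 7, it suffices to fix a spread $\mathbf A_0$ and bound the conditional probability by $n^{-r^2}$.

Say that $S$ is *near* a subspace $V$ if $\mathbf f_S$ is within distance $\eta$ of $V$. We claim that at most $n^{3r}$ sets are near $V$ when $\dim V\le r$.

Indeed, let $\mathbf v\in V$ satisfy $\|\mathbf v-\mathbf f_S\|\le\eta$. The set $I(\mathbf v)=\{j:|v_j|>\eta\}$ is contained in $S$ and misses fewer than $r$ of its elements. So each possible $I(\mathbf v)$ accounts for at most $n^r$ sets $S$. Choose one representative $\mathbf v$ for each possible $I(\mathbf v)$. For $\eta'$ slightly above $\eta$, the representatives lie in different open cells cut out of $V$ by the $2n$ hyperplanes $v_j=\pm\eta'$. There are at most $\sum_{i\le r}\binom{2n}i\le n^{2r}$ cells, which proves the claim.

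For a sequence $S_1,\dots,S_r$, let $V_i$ be the span of $\mathbf f_{S_1},\dots,\mathbf f_{S_i}$. Call the sequence *admissible* if, for every $1\le i<r$, the set $S_{i+1}$ is not near $V_i$ but is close to a set near $V_i$. Admissibility depends only on $\mathbf A_0$. By the claim, the number of admissible sequences is at most

$$n^{r^2}\,(n^{3r}n^{6r})^{r-1}\le n^{10r^2}.$$

A connected family of more than $n^{3r}$ sets contains an admissible sequence. To construct it, start with any member $S_1$. At stage $i$, the member $S_1$ is near $V_i$, but some other member is not. A path between them in the family supplies $S_{i+1}$.

Finally, fix an admissible sequence. Given the preceding inner products, $\mathbf a^\intercal\mathbf f_{S_{i+1}}$ is Gaussian with standard deviation $\sigma\operatorname{dist}(\mathbf f_{S_{i+1}},V_i)>\sigma\eta$. The first inner product has standard deviation at least $\sigma/n>\sigma\eta$. All $r$ of them lie in $[-\delta,\delta]$ with probability at most $(\delta/(\sigma\eta))^r=n^{-11r^2}$. A union bound completes the proof. □

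**Theorem 2** *Let $3\le m<n$ and let $\mathbf A$ follow (6). With probability at least $1-8n^{-r^2}$,*

$$\Delta^*\le4\sigma^{-2}n^{19r+13}\qquad\text{and}\qquad T(\mathbf A)=O(\sigma^{-2}n^{19r+16}).$$

*The second bound also holds for the expectation of $T(\mathbf A)$. It is $\sigma^{-2}n^{O(\sqrt m)}$ in general, and $\sigma^{-2}e^{O(\sqrt{m\log m})}$ when $n=O(m)$.*

**Proof.** Take $D=\lceil\sigma^{-2}n^{16r+12}\rceil$, so that $4/D\le2\eta^2$. Let $\mathcal E$ be the event that (a)–(c) of Proposition 7 hold and $N_D>n^{3r+1}$. We show that $\Pr[\mathcal E]\le4n^{-r^2}$.

Fix $\mathbf A$ in $\mathcal E$. For a vertex $\mathbf g$ of $\Gamma_D$, let $S(\mathbf g)$ be its support without the index of a smallest entry. That entry is below $1/D$ in absolute value. Erasing it as in (7) gives

$$s_{\min}(\mathbf A_{S(\mathbf g)})\le n^3/D.\tag{8}$$

More than $m-r$ indices satisfy $|g_j|>2\eta$, and all of them belong to $S(\mathbf g)$. Suppose that $\mathbf g$ and $\mathbf g'$ satisfy (3) with $\|\mathbf p\|_\infty=1$. Then $|p_j|\le\eta$ whenever $|g_j|>2\eta$ or $|g'_j|>2\eta$. By Proposition 7(b), $S(\mathbf g)$ and $S(\mathbf g')$ share more than $2(m-r)-(m+r)=m-3r$ indices. They are therefore close.

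At most $n$ circuits yield the same set. A largest component of $\Gamma_D$ thus yields a connected family of more than $n^{3r}$ sets satisfying (8). Keep a connected subfamily with exactly $n^{3r}+1$ members. For each member $S$, choose a unit vector $\boldsymbol\pi_S$ with $\|\boldsymbol\pi_S^\intercal\mathbf A_S\|\le n^3/D$.

Now draw a uniformly random orthogonal matrix $\mathbf U$ of order $m$, independently of $\mathbf A$, with last row $\mathbf w^\intercal$. Since $\mathbf w$ is uniform on the unit sphere, $\Pr[|\boldsymbol\pi_S^\intercal\mathbf w|\le t]\le t\sqrt m$. With probability at least $3/4$, all members therefore satisfy $|\boldsymbol\pi_S^\intercal\mathbf w|\ge n^{-3r-2}$.

Define $\mathbf a$ and $\mathbf f_S$ from $\mathbf{UA}$ instead of $\mathbf A$. Then $\mathbf{Af}_S=(\mathbf a^\intercal\mathbf f_S)\,\mathbf w$. On the event just described, every member satisfies

$$|\mathbf a^\intercal\mathbf f_S|=\frac{|\boldsymbol\pi_S^\intercal\mathbf{Af}_S|}{|\boldsymbol\pi_S^\intercal\mathbf w|}\le\frac{n^{3r+5}}D\le\sigma^2n^{-13r-7}=\delta.$$

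So the event of Proposition 8 occurs for $\mathbf{UA}$ with overall probability at least $\frac34\Pr[\mathcal E]$. For every fixed $\mathbf U$, however, $\mathbf{UA}$ is again of the form (6). Hence $\frac34\Pr[\mathcal E]\le3n^{-r^2}$, as required.

With probability at least $1-8n^{-r^2}$, we thus have both Proposition 7(c) and $N_D\le n^{3r+1}$. The latter gives the bound on $\Delta^*$.

Since the circuits $\mathbf g^h$ are distinct, we always have

$$T(\mathbf A)\le n\binom n{m+1}\le n\min\{2^n,n^{r^2+1}\}.\tag{9}$$

If $\sigma<2^{-n}$, this already proves the bound on $T(\mathbf A)$. Otherwise, Proposition 7(c) gives $\log\Delta=O(n)$, and Theorem 1 applies. By (9), the exceptional event adds only $O(n^2)$ to the expectation. □

### 3.4 Lower bounds for Gaussian matrices

Let $\mathbf A$ now be a standard Gaussian $m\times3m$ matrix, with $m\to\infty$. We show that projecting along suitable columns reveals an approximate copy of a prescribed small matrix.

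Let $S$ index the first $s$ columns. For a set $C$ of $m-t$ other columns, let the $t$ rows of $\mathbf Q_C$ be an orthonormal basis, chosen from $\mathbf A_C$ alone, of the space orthogonal to those columns. Put $\mathbf Z_C=\mathbf Q_C\mathbf A_S$.

**Proposition 9** *Let $s$ be even and $t^2s=o(m)$. Let $\Omega$ be a box of $t\times s$ matrices of Frobenius norm $o(1)$, with standard Gaussian measure $\omega\ge e^{-m/20}$. With probability $1-o(1)$, some $C$ satisfies $\mathbf Z_C\in\Omega$ and $s_{\min}(\mathbf A_C)\ge m^{-3}$.*

**Proof.** Form $m-t$ disjoint pairs of columns outside $S$, and consider the sets $C$ that take one column from each pair. By Hoeffding's inequality, at most a fraction $e^{-(m-t)/8}$ of them differ from a given one in fewer than $(m-t)/4$ pairs. Greedy selection gives a family $\mathcal F$ of at least $e^{(m-t)/8}$ sets, any two of which differ in at least $(m-t)/4$ pairs.

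Let $X$ count the members of $\mathcal F$ with both required properties. Given the columns outside $S$, each $\mathbf Z_C$ is standard Gaussian. With Proposition 6, this gives $\mathbb EX=(1-o(1))|\mathcal F|\omega\to\infty$.

Take distinct $C,C'\in\mathcal F$, and put $\nu=|C\setminus C'|$ and $\mathbf R=\mathbf Q_C\mathbf Q_{C'}^\intercal$. Given the columns outside $S$, the joint density of $\mathbf Z_C$ and $\mathbf Z_{C'}$ is at most $(2\pi)^{-ts}\det(\mathbf I-\mathbf{RR}^\intercal)^{-s/2}$. Also, $\omega=(1-o(1))(2\pi)^{-ts/2}\operatorname{vol}\Omega$. Hence

$$\Pr[\mathbf Z_C,\mathbf Z_{C'}\in\Omega]\le(1+o(1))\,\omega^2\ \mathbb E\det(\mathbf I-\mathbf{RR}^\intercal)^{-s/2}.$$

Given $\mathbf A_{C\cap C'}$, the row spaces of $\mathbf Q_C$ and $\mathbf Q_{C'}$ are independent uniform $t$-dimensional subspaces of a space of dimension $t+\nu$. The determinant is thus distributed as $\det(\mathbf Y_1^\intercal\mathbf Y_1)/\det(\mathbf Y^\intercal\mathbf Y)$, where $\mathbf Y$ is a standard Gaussian $(t+\nu)\times t$ matrix and $\mathbf Y_1$ consists of its first $\nu$ rows.

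This ratio depends only on the column space of $\mathbf Y$, so it is independent of its denominator. Each Gram determinant is a product of independent chi-squared variables, and $\mathbb E(\chi_f^2)^{-s/2}=\prod_{l=1}^{s/2}(f-2l)^{-1}$ for $f>s$. Therefore

$$\mathbb E\det(\mathbf I-\mathbf{RR}^\intercal)^{-s/2}=\prod_{i=0}^{t-1}\prod_{l=1}^{s/2}\frac{t+\nu-i-2l}{\nu-i-2l}\le\Big(1+\frac t{\nu-t-s}\Big)^{ts/2}=1+o(1).$$

It follows that $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2=1-o(1)$. □

The small matrix that we prescribe comes from the Klee–Minty cube. Exponential parametric paths go back to Murty (1980), and Gärtner et al. (2013) exhibit one on this cube. Forcing a steepest rule to follow such a path by scaling is an idea of Black (2024). We give the details because we need an explicit tolerance.

**Theorem 3** *For a standard Gaussian $m\times3m$ matrix, with probability tending to one,*

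$$\Delta\ge e^{m/25}\qquad\text{and}\qquad2^{m^{1/3}/\ln m}\le T(\mathbf A)\le e^{O(\sqrt{m\log m})}.$$

**Proof.** The upper bound is Theorem 2 with $\bar{\mathbf A}=\mathbf 0$ and $\sigma=1$.

For the bound on $\Delta$, apply Proposition 9 with $t=1$, $s=2$, and $\Omega=[1/m,2/m]\times[0,e^{-m/25}]$. Almost surely, $C\cup S$ is the support of a circuit $\mathbf g$. From $\mathbf Z_C\,\mathbf g_S=0$ we get $\kappa\ge|g_2/g_1|\ge e^{m/25}/m$.

*A parametric program.* Let $t=\lceil m^{1/3}/\ln m\rceil$. Let $\mathbf M$ have the $2t$ columns $\pm\mathbf e_i+\mathbf e_{i+1}/3$, $i=1,\dots,t$, where $\mathbf e_i$ is a unit vector of $\mathbb R^t$ and $\mathbf e_{t+1}=\mathbf 0$. Put $\boldsymbol\beta=(0,6^{-1},\dots,6^{1-t})$. For $\mathbf M'$ and $\mathbf v$ within $20^{-t}$ of $\mathbf M$ and $\mathbf e_1$ in every entry, consider

$$\min\ \mathbf 1^\intercal\mathbf z\quad\text{s.t.}\quad\mathbf M'\mathbf z=\boldsymbol\beta+\theta\mathbf v,\quad\mathbf z\ge\mathbf 0.\tag{10}$$

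Each choice of signs $\xi_1,\dots,\xi_t$ defines a basis $B$. Assume first that $\mathbf M'=\mathbf M$ and $\mathbf v=\mathbf e_1$. The inverse of $\mathbf M_B$ has $1$-norm and $\infty$-norm at most $3/2$. The dual solution $\boldsymbol\pi_B$ therefore has entries $|\pi_i|\le3/2$. With $\pi_{t+1}=0$, the non-basic reduced costs are $2(1-\pi_{i+1}/3)\ge1$.

Define $w_t=\xi_t/2$ and $w_{i-1}=\xi_{i-1}(1-w_i)/2$. By induction, $2^{i-t-1}\le|w_i|\le1-2^{i-t-1}$ and $w_i$ has sign $\xi_i$. Since $w_i=1-2|w_{i-1}|$, the basic variables at $\theta_B=w_1\in(-1,1)$ take the values $6^{1-i}|w_i|\ge12^{-t}$.

The permitted perturbation changes all these quantities by $O(t^220^{-t})=o(12^{-t})$. For large $m$, each of the $2^t$ bases thus has the following properties in (10):

- its basic solution at $\theta_B$ is positive;
- its non-basic reduced costs are at least $1/2$;
- $\alpha_B=2-\boldsymbol\pi_B^\intercal\mathbf v$ lies in $(0,4]$;
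- every column of $(\mathbf M'_B)^{-1}\mathbf M'$ has $1$-norm at most $3$.

The points $\boldsymbol\pi_B$ are simple vertices of the dual polyhedron, and the $t$ edges at each of them lead to other such points. As the graph of the polyhedron is connected, it is a polytope with no further vertex. Consequently, (10) has a unique optimal solution $\mathbf z(\theta)$ for every $\theta$. It is piecewise linear in $\theta$, and each piece is supported on one of these bases.

*An instance with matrix $\mathbf A$.* Put $\tau=m^{-6}$ and $s=2t+2$. Let $\Omega$ consist of the matrices within $\tau20^{-t}/m$ of $\frac1m[\mathbf M,-\tau\mathbf e_1,\mathbf 0]$ in every entry. Its Gaussian measure is $e^{-O(t^3)}=e^{-o(m)}$. With probability $1-o(1)$, all columns of $\mathbf A$ have norm at most $m$, and Proposition 9 gives a set $C$ with

$$s_{\min}(\mathbf A_C)\ge m^{-3},\qquad m\mathbf Z_C=[\mathbf M',-\tau\mathbf v,\,\cdot\,],$$

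where $\mathbf M'$ and $\mathbf v$ are as in (10).

Write $\mathbf z=(x_1,\dots,x_{2t})$ and $\theta=\tau x_{2t+1}-1$. Give cost $1$ to the variables of $\mathbf z$, cost $-2\tau$ to $x_{2t+1}$, and cost $0$ to all others. The upper bounds are $2/\tau$ for $x_{2t+1}$, a number $2K$ for $\mathbf z$ and $\mathbf x_C$, and $0$ elsewhere. Start from $\theta=-1$, $\mathbf z=\mathbf z(-1)$, and $\mathbf x_C=K\mathbf 1$, and set $\mathbf b=\mathbf{Ax}^0$.

The system $\mathbf{Ax}=\mathbf b$ then amounts to the equations of (10), with $\mathbf x_C$ determined by $\mathbf z$ and $\theta$. Choose $K$ so large that, along $\mathbf z(\theta)$ for $-1\le\theta\le1$, neither a bound on $\mathbf x_C$ nor an upper bound on $\mathbf z$ is reached.

*The iterations.* Suppose that MMCC is at $\mathbf z(\theta)$ with $\theta<1$. Let $B$ support the piece immediately to the right of $\theta$.

Let $\mathbf f\in\ker\mathbf A$ be the direction of this piece, scaled to increase $\theta$ by one. Its cost is $-\alpha_B$ and $\|\mathbf f\|_1\ge m^6$.

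For a non-basic $j\le2t$, let $\mathbf f^j\in\ker\mathbf A$ increase $z_j$ by one and otherwise change only $\mathbf z_B$ and $\mathbf x_C$. Its cost is at least $1/2$. Its $\mathbf z$-part has $1$-norm at most $4$, so $\|\mathbf f^j\|_1\le4+\sqrt m\cdot m^3\cdot4m\le4m^5$.

Every feasible direction has the form $\mathbf g=\rho\mathbf f+\sum_j\rho_j\mathbf f^j$ with all $\rho_j\ge0$. By the triangle inequality,

$$\mathbf c^\intercal\mathbf g+\frac{\alpha_B}{\|\mathbf f\|_1}\|\mathbf g\|_1\ \ge\ \alpha_B(|\rho|-\rho)+\sum_j\rho_j\Big(\frac12-\frac{16}m\Big).$$

For $m>32$, the right-hand side is positive unless $\mathbf g$ is a non-negative multiple of $\mathbf f$. Thus $\mathbf f$ is the only direction of minimum mean cost.

MMCC therefore follows $\mathbf z(\theta)$ up to $\theta=1$, staying within one basis per iteration. It passes through all $2^t$ points $\mathbf z(\theta_B)$, whose supports are distinct bases. Hence it performs at least $2^t$ iterations. □

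## 4 Comparisons

In the literature on circuit augmentation, MMCC is called the steepest-descent rule. Table 1 lists the bounds on $T(\mathbf A)$ of which we are aware. Its last column holds with probability tending to one.

**Table 1:** Bounds on the number of iterations of MMCC.

| Source | Bound | Gaussian $m\times3m$ matrix |
|---|---|---|
| De Loera et al. (2015) | number of circuits | $e^{\Theta(m)}$ |
| Gauthier and Desrosiers (2021) | $O(n^2\Delta\log\Delta)$ proved, $O(n^2\Delta)$ stated | $e^{\Omega(m)}$ |
| Ekbatani et al. (2022) | $O(n^2m\kappa\log(\kappa+n))$ | $e^{\Omega(m)}$ |
| Theorems 1 and 2 | $O(n^2\Delta^*\log\Delta)$ | $e^{O(\sqrt{m\log m})}$ |

Theorem 1 is never weaker in order than the $O(n^2\Delta\log\Delta)$ bound. It brings no gain when $\Delta^*$ is of the order of $\Delta$, and it retains the factor $\log\Delta$.

Smoothed analysis is due to Spielman and Teng (2004), who obtain a polynomial bound for the shadow-vertex simplex method. Cornelissen and Manthey (2015) analyze MMCC on networks with random costs. Extracting linearly independent improvements from a long run before taking a union bound is familiar from the smoothed analysis of local search (Etscheid and Röglin, 2017), and Proposition 8 builds on that idea. In our setting the costs supply no randomness. Proposition 3 is what turns slow progress into a property of the matrix.

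Our results concern MMCC itself, and other algorithms have better guarantees. Dadush et al. (2024) use $O(mn^2\log(n+\kappa))$ augmentations with a minimum-ratio rule, and Dadush et al. (2026) relate circuit augmentation to straight line complexity. Natura (2026) constructs circuit walks of strongly polynomial length toward a known vertex. A recent preprint (arXiv:2612.15390) announces a strongly polynomial algorithm for linear programming. These results do not bound the iterations of MMCC.

## 5 Conclusion

An isolated unbalanced circuit cannot slow MMCC down, because a long stretch of little progress requires a connected family of them. This yields a bound for every linear program in terms of a measure $\Delta^*\le\Delta$. For Gaussian $m\times3m$ matrices, it turns an exponential guarantee into a subexponential one that holds simultaneously for all costs, right-hand sides, bounds, and initial solutions.

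Two questions remain open. The exponent of $m$ in $\log T(\mathbf A)$ is only located between $1/3$ and $1/2$. In addition, the noise in (6) destroys sparsity, and we do not know which sparse matrices of practical interest have $\Delta^*$ much smaller than $\Delta$.
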